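\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\Ran}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}

\title{A Residual-Based Convergence Proof of Alternating Least Squares\\ for Low Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating least squares (ALS) can replace the matrix SVD in the truncated Tucker decomposition of a tensor. The main theorem of Xiao, Yang and Li supports this replacement: rank-$r$ ALS converges locally and q-linearly, with ratio approximately $\sigma_{r+1}^2/\sigma_r^2$. Existing proofs either expand the iteration near its limit or pass through subspace iteration and tangents of principal angles. In this paper, we derive the theorem from one identity for the product of two consecutive residuals. The identity shows that each iteration multiplies the distance to the dominant subspace by at most $\|A-L_kR_k^T\|_2^2/\sigma_r^2$. The proof takes a few lines, inverts no matrix that depends on the iterates, and needs neither full rank nor bounded factors. Separate supplements determine the convergence region and show that the boundedness hypothesis of the original theorem holds automatically.

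\medskip
\noindent\textbf{Keywords} Low rank approximation $\cdot$ Alternating least squares $\cdot$ q-linear convergence $\cdot$ Truncated Tucker decomposition

\noindent\textbf{Mathematics Subject Classification} 15A18 $\cdot$ 65F15 $\cdot$ 65F55
\end{abstract}

\section{Introduction}\label{S1}

Low rank models are a standard way to compress the matrices and tensors that arise in data analysis and scientific computing. For tensors, the truncated higher-order SVD reduces the task to a sequence of matrix problems
\begin{equation}\label{eq:prob}
\min_{L\in\mathbb{R}^{m\times r},\ R\in\mathbb{R}^{n\times r}}\|A-LR^T\|_F .
\end{equation}
Xiao, Yang and Li \cite{XYL} proposed to solve these by alternating least squares (ALS). Their main theorem \cite[Theorem 1]{XYL} assumes that $\sigma_r>\sigma_{r+1}$, that the singular values of the iterates $L_k,R_k$ are uniformly bounded, and that the column space of $L_0$ is near the dominant left singular subspace of $A$. It concludes that the column spaces converge q-linearly, with ratio approximately $\sigma_{r+1}^2/\sigma_r^2$, so that $L_kR_k^T$ tends to the best rank-$r$ approximation.

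The known approaches to this result are of two kinds, \emph{perturbative} and \emph{tangent-based}. The argument in \cite{XYL} is perturbative: it expands the inverse of a Gram matrix in a Neumann series. Oseledets, Rakhuba and Uschmajew \cite{ORU} differentiate the iteration map on the manifold of rank-$r$ matrices, and obtain r-linear convergence at the same rate. The tangent-based approach first identifies ALS with subspace iteration for $AA^T$, as in Szlam, Tulloch and Tygert \cite[Theorem 3.5]{STT}. It then shows that the tangent of the largest principal angle contracts; see Hardt \cite[Sec.~3]{H} and Hardt and Price \cite[Eq.~(2)]{HP}, with the noise set to zero. This recursion also occurs in \cite[Appendix B]{XYL}. The tangent-based proof is the simplest that we know of, and it is our benchmark. Since a tangent is a quotient, that proof must keep a denominator nonsingular along the iteration, and afterwards convert the quotient into a distance.

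In this paper, we estimate the distance itself. The key observation is that the subspace error is carried from one iteration to the next by the product of two ALS residuals. The contraction factor is therefore bounded by the squared norm of the residual divided by $\sigma_r^2$. The trailing singular vectors play no part, and $\sigma_{r+1}$ enters the ratio only as the norm of the limiting residual.

Several ingredients have antecedents. Lemma \ref{lem1} below amounts to one inclusion in the known relation between ALS and subspace iteration, rewritten in terms of residuals. Bounding angles by residuals goes back to Davis and Kahan \cite{DK} and Wedin \cite{W}; for low rank residuals, see \cite[Sec.~5]{DMN}. In a similar spirit, the norm of a trailing block controls the analysis of block QR refinement and of URV decompositions \cite{MS,FB}. Our contribution is the resulting proof of the ALS theorem, which we have not seen elsewhere. The rate is classical. None of the cited results is used in our proofs.

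Sec.~\ref{S2} fixes the notation, and Sec.~\ref{S3} gives the identity, the main theorem and the convergence region. Sec.~\ref{S4} treats other error measures and compares the proofs. An example follows in Sec.~\ref{S5}, and conclusions in Sec.~\ref{S6}. The complete proof of the main theorem consists of Lemma \ref{lem1} and Appendix \ref{A}.

\section{Notations and Conventions}\label{S2}

Let $A\in\mathbb{R}^{m\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. Throughout, $1\le r<\min\{m,n\}$ and $\sigma_r>\sigma_{r+1}$. The table lists our symbols, with $L_k,R_k$ denoting the ALS iterates.

\begin{center}
\begin{tabular}{c|l}
\hline
Symbol & Meaning\\
\hline
$\Ran(X)$ & column space of $X$\\
$[U_1,U_2]$ & orthogonal matrix of left singular vectors, the leading $r$ in $U_1$\\
$\Sigma_1$ & $\operatorname{diag}(\sigma_1,\dots,\sigma_r)$\\
$A_r$ & best rank-$r$ approximation $U_1U_1^TA$\\
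$\rho$ & $\sigma_{r+1}^2/\sigma_r^2$\\
$P_k,\ N_k$ & orthogonal projector onto $\Ran(L_k)$, and $I-P_k$\\
$E_k,\ e_k$ & residual $A-L_kR_k^T$, and its norm $\|E_k\|_2$\\
$\delta_k$ & subspace error $\|N_kU_1\|_2$\\
\hline
\end{tabular}
\end{center}

Thus $\delta_k$ is the largest distance from a unit vector of $\Ran(U_1)$ to $\Ran(L_k)$. When $L_k$ has rank $r$, this is the usual distance between the two subspaces. The convergence is \emph{q-linear} if $\delta_{k+1}\le q\delta_k$ for all $k$ and some fixed $q<1$. From the SVD, the main proof uses only
\[
AA^TU_1=U_1\Sigma_1^2,\qquad \|A\|_2=\sigma_1,\qquad \|A-A_r\|_2=\sigma_{r+1}.
\]

\section{Alternating Least Squares and Its Convergence}\label{S3}

The method minimizes \eqref{eq:prob} over one factor at a time.

\begin{alg}[ALS]\label{alg1}
Given $L_0\in\mathbb{R}^{m\times r}$, repeat for $k=0,1,2,\dots$:
\begin{enumerate}
\item let $R_k$ be any minimizer of $\|A-L_kR^T\|_F$;
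\item let $L_{k+1}$ be any minimizer of $\|A-LR_k^T\|_F$.
\end{enumerate}
\end{alg}

\begin{rmk}
When the factors have rank $r$, the minimizers are
\[
R_k=A^TL_k(L_k^TL_k)^{-1},\qquad L_{k+1}=AR_k(R_k^TR_k)^{-1},
\]
which is \cite[Algorithm 3]{XYL}. We do not assume full rank.
\end{rmk}

Step 1 projects the columns of $A$ onto $\Ran(L_k)$, and the result of step 2 satisfies its normal equation. In formulas,
\begin{equation}\label{eq:ls}
E_k=N_kA,\qquad AR_k=L_{k+1}R_k^TR_k .
\end{equation}
These two facts give the identity on which the proof rests.

\begin{lem}\label{lem1}
For every $k\ge0$,
\begin{equation}\label{eq:key}
N_{k+1}AA^T=E_{k+1}E_k^T .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:ls}, $E_{k+1}R_k=N_{k+1}L_{k+1}R_k^TR_k=0$. Hence
$E_{k+1}E_k^T=E_{k+1}(A^T-R_kL_k^T)=E_{k+1}A^T=N_{k+1}AA^T$.
\end{proof}

We can now state the main theorem.

\begin{thm}\label{thm1}
For every initial guess and every $k\ge0$, Algorithm \ref{alg1} satisfies
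\begin{equation}\label{eq:main}
\delta_{k+1}\le\frac{e_k^2}{\sigma_r^2}\,\delta_k,
\qquad
e_{k+1}\le e_k\le\sigma_{r+1}+\sigma_1\delta_k .
\end{equation}
Suppose that $\delta_0<(\sigma_r-\sigma_{r+1})/\sigma_1$, or merely that $e_0<\sigma_r$. Then $\delta_k\to0$ q-linearly,
\[
P_k\to U_1U_1^T,\qquad L_kR_k^T\to A_r,
\]
and the contraction factors $e_k^2/\sigma_r^2<1$ are nonincreasing with limit $\sigma_{r+1}^2/\sigma_r^2$.
\end{thm}

The proof, in Appendix \ref{A}, multiplies \eqref{eq:key} once by $N_{k+1}$ and once by $U_1$. Theorem \ref{thm1} contains \cite[Theorem 1]{XYL}, with the boundedness hypothesis removed and the neighborhood made explicit. Since $\delta_k\le1$, it also gives a precise meaning to the approximate ratio:
\[
\delta_{k+1}\le\rho\,\delta_k+\frac{3\sigma_1^2}{\sigma_r^2}\,\delta_k^2 .
\]

The convergence region is described by the next theorem.

\begin{thm}\label{thm2}
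If $U_1^TL_0$ is nonsingular, then all $L_k$ and $R_k$ have rank $r$, and
\[
\delta_k\le\rho^k\|T_0\|_2,\qquad\text{where } T_0=U_2^TL_0(U_1^TL_0)^{-1}.
\]
Consequently, Theorem \ref{thm1} applies from some iteration on. If instead $U_1^TL_0$ is singular and all $L_k,R_k$ have rank $r$, then $\|L_kR_k^T-A_r\|_2\ge\sigma_r$ for every $k$.
\end{thm}

The proof is in Appendix \ref{B}. It is the classical argument for subspace iteration (compare \cite[Theorem 5.2]{Saad}), and we claim no novelty for it. It shows that the bound on $\|T_0\|_2$ required in \cite[Theorem 2]{XYL} can be dropped.

\begin{rmk}\label{rmk2}
The condition $e_0<\sigma_r$ implies that $U_1^TL_0$ is nonsingular. Otherwise some unit vector $u\in\Ran(U_1)$ would be orthogonal to $\Ran(L_0)$, and then $e_0\ge\|u^TE_0\|_2=\|u^TA\|_2\ge\sigma_r$.
\end{rmk}

\section{Error Analysis and Comparison of Proofs}\label{S4}

The theorem of \cite{XYL} is presented there as a statement about subspaces, but its proof monitors $\|U_2^TL_k\|_2$, which also depends on the basis $L_k$. This quantity need not decrease at every step, as Sec.~\ref{S5} shows. It does converge q-linearly from some iteration on, and so does the error of the approximation itself. We record this as a supplement, with the proof in Appendix \ref{C}.

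\begin{thm}\label{thm3}
Let $U_1^TL_0$ be nonsingular. Then $L_k$ and $R_k$ converge to matrices $L_*$ and $R_*$ of rank $r$. Moreover, either the three sequences
\[
U_2^TL_k,\qquad L_k-L_*,\qquad L_kR_k^T-A_r
\]
vanish for all $k\ge1$, or there is $\mu\in(0,\rho]$ such that each of them, denoted $Y_k$, satisfies $\|Y_{k+1}\|/\|Y_k\|\to\mu$ in every norm.
\end{thm}

In particular, the singular values of the factors stay bounded above and away from zero. By Remark \ref{rmk2}, the boundedness hypothesis in \cite[Theorem 1]{XYL} is thus a consequence of its other hypotheses.

Table \ref{T1} compares what three arguments need in order to reach the main theorem.

\begin{table}[ht]
\centering
\caption{Ingredients of the arguments for local q-linear convergence}\label{T1}
\medskip
\begin{tabular}{l|c|c|c}
\toprule
Ingredient & \cite{XYL} & Tangent-based & This paper\\
\midrule
Uniform bounds on the factors & yes & no & no\\
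Series expansion and remainder estimates & yes & no & no\\
Nonsingularity of $U_1^TL_k$ for all $k$ & yes & yes & no\\
Splitting the iterates along $U_1$ and $U_2$ & yes & yes & no\\
Converting another error measure into $\delta_k$ & yes & yes & no\\
Two one-line bounds on the residual & no & no & yes\\
\bottomrule
\end{tabular}
\end{table}

Two comments qualify the comparison.
\begin{itemize}
\item The tangent-based proof is also short once the facts about subspace iteration and principal angles are granted. The gain is that those facts, and the rank bookkeeping behind them, are no longer needed.
\item The tangent contracts by the factor $\rho$ on the whole region of Theorem \ref{thm2}. The bound \eqref{eq:main} gives a contraction only once $e_k<\sigma_r$, which is all that the main theorem requires.
\end{itemize}

\section{A Numerical Example}\label{S5}

The following example can be checked by hand. Let $r=2$, $h>0$ and
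\[
A=\operatorname{diag}(2,\sqrt2,1),\qquad
L_0=\begin{pmatrix}1&0\\4&1\\0&h\end{pmatrix},\qquad \rho=\frac12 .
\]

\subsection{Sharpness of the ratio}

By \eqref{eq:graph}, the plane $\Ran(L_k)$ has normal vector $(4^{1-k}h,\,-2^{-k}h,\,1)^T$. Hence $\delta_k=t_k/\sqrt{1+t_k^2}$ with $t_k=h\sqrt{16^{1-k}+4^{-k}}$. It follows that $\delta_{k+1}/\delta_k\to\rho$, so the limiting ratio in Theorem \ref{thm1} is attained.

\subsection{Choice of the error measure}

The update is $L_1=AA^TL_0(L_0^TAA^TL_0)^{-1}L_0^TL_0$, and its last row is
\[
U_2^TL_1=(0,\ h)\begin{pmatrix}36&8\\8&2+h^2\end{pmatrix}^{-1}\begin{pmatrix}17&4\\4&1+h^2\end{pmatrix}
=\frac{h}{2+9h^2}\,(2,\ 1+9h^2).
\]
As $h\to0$, we obtain
\[
\frac{\delta_1}{\delta_0}\to\frac{\sqrt5}{2\sqrt{17}}\approx0.27,
\qquad\text{whereas}\qquad
\frac{\|U_2^TL_1\|_2}{\|U_2^TL_0\|_2}\to\frac{\sqrt5}{2}>1 .
\]
So the step-by-step contraction of $\|U_2^TL_k\|_2$ asserted in \cite[Appendix A]{XYL} can fail arbitrarily close to the solution. The cause is \cite[Lemma 1]{XYL}, which states that $0<G\le H$ in the semidefinite order implies $\|H^{-1}G\|_2\le1$. A counterexample is
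\[
G=\begin{pmatrix}17&4\\4&1\end{pmatrix},\qquad
H=\begin{pmatrix}18&4\\4&1\end{pmatrix},\qquad
H^{-1}G=\begin{pmatrix}1/2&0\\2&1\end{pmatrix}.
\]
The convergence theorem itself remains true, as Theorems \ref{thm1} and \ref{thm3} show.

\section{Conclusions}\label{S6}

We have proved the local q-linear convergence of ALS from the single identity $N_{k+1}AA^T=E_{k+1}E_k^T$. First, the argument works directly with the subspace distance. Second, it applies to arbitrary least squares solutions, with no assumption on the rank or size of the factors. Third, it explains the ratio $\sigma_{r+1}^2/\sigma_r^2$ as the limit of the squared residual norm divided by $\sigma_r^2$. Whether a similar identity is useful when the least squares problems are solved inexactly is left for future work.

\begin{thebibliography}{99}

\bibitem{DK} Davis, C., Kahan, W.M.: The rotation of eigenvectors by a perturbation. III. SIAM J. Numer. Anal. \textbf{7}, 1--46 (1970)

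\bibitem{DMN} Dong, Y., Martinsson, P.G., Nakatsukasa, Y.: Efficient bounds and estimates for canonical angles in randomized subspace approximations. arXiv:2211.04676

\bibitem{FB} Fierro, R.D., Bunch, J.R.: Bounding the subspaces from rank revealing two-sided orthogonal decompositions. SIAM J. Matrix Anal. Appl. \textbf{16}, 743--759 (1995)

\bibitem{H} Hardt, M.: Understanding alternating minimization for matrix completion. arXiv:1312.0925

\bibitem{HP} Hardt, M., Price, E.: The noisy power method: a meta algorithm with applications. arXiv:1311.2495

\bibitem{MS} Mathias, R., Stewart, G.W.: A block QR algorithm and the singular value decomposition. Linear Algebra Appl. \textbf{182}, 91--100 (1993)

\bibitem{ORU} Oseledets, I.V., Rakhuba, M.V., Uschmajew, A.: Alternating least squares as moving subspace correction. arXiv:1709.07286

\bibitem{Saad} Saad, Y.: Numerical Methods for Large Eigenvalue Problems, revised edn. SIAM, Philadelphia (2011)

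\bibitem{STT} Szlam, A., Tulloch, A., Tygert, M.: Accurate principal component analysis via a few iterations of alternating least squares. arXiv:1603.01765

\bibitem{XYL} Xiao, C., Yang, C., Li, M.: Efficient alternating least squares algorithms for low multilinear rank approximation of tensors. arXiv:2004.02583

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm1}}\label{A}

Multiply \eqref{eq:key} on the right by $N_{k+1}$. This gives $E_{k+1}E_{k+1}^T=E_{k+1}E_k^TN_{k+1}$, so $e_{k+1}^2\le e_{k+1}e_k$, and hence $e_{k+1}\le e_k$.

Multiply \eqref{eq:key} on the right by $U_1$ instead. Since $E_k^T=E_k^TN_k$, this gives
\[
(N_{k+1}U_1)\,\Sigma_1^2=E_{k+1}E_k^T\,(N_kU_1),
\qquad\text{so}\qquad
\delta_{k+1}\le\frac{e_{k+1}e_k}{\sigma_r^2}\,\delta_k\le\frac{e_k^2}{\sigma_r^2}\,\delta_k .
\]
Also, $E_k=N_k(A-A_r)+(N_kU_1)U_1^TA$, so $e_k\le\sigma_{r+1}+\sigma_1\delta_k$. This proves \eqref{eq:main}.

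Under either hypothesis of the theorem, $q=e_0^2/\sigma_r^2<1$, and $\delta_{k+1}\le q\delta_k$ for all $k$. Since $\tr P_k\le r$,
\[
\|P_k-U_1U_1^T\|_F^2=\tr P_k+r-2\|P_kU_1\|_F^2\le2\|N_kU_1\|_F^2\to0 .
\]
Therefore $L_kR_k^T=P_kA\to A_r$, and $e_k\to\|A-A_r\|_2=\sigma_{r+1}$. \qed

\section{Proof of Theorem \ref{thm2}}\label{B}

Since $E_k^TL_k=0$, multiplying \eqref{eq:key} by $L_k$ shows that $AA^T$ maps $\Ran(L_k)$ into $\Ran(L_{k+1})$. Write $AA^TU_2=U_2\Lambda$, where $\Lambda$ is diagonal with entries in $[0,\sigma_{r+1}^2]$.

Suppose that $U_1^TL_0$ is nonsingular. The columns of $U_1+U_2T_0=L_0(U_1^TL_0)^{-1}$ lie in $\Ran(L_0)$. Hence the $r$ independent columns of
\[
(AA^T)^k(U_1+U_2T_0)\Sigma_1^{-2k}=U_1+U_2\Lambda^kT_0\Sigma_1^{-2k}
\]
lie in $\Ran(L_k)$. As $L_k$ has only $r$ columns, it has rank $r$, and
\begin{equation}\label{eq:graph}
L_k=(U_1+U_2T_k)F_k,\qquad T_k=\Lambda^kT_0\Sigma_1^{-2k},
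\end{equation}
with $F_k=U_1^TL_k$ nonsingular. Thus $N_kU_1=-N_kU_2T_k$, which gives $\delta_k\le\|T_k\|_2\le\rho^k\|T_0\|_2$. The normal equation of step 1 is
\begin{equation}\label{eq:ne}
A^TL_k=R_kL_k^TL_k .
\end{equation}
Its left side has rank $r$, because $U_1^TAA^TL_k=\Sigma_1^2F_k$. So $R_k$ has rank $r$.

For the last assertion, \eqref{eq:ne} and \eqref{eq:ls} give
\[
\Sigma_1^2\,U_1^TL_k=U_1^TL_{k+1}\,(R_k^TR_k)(L_k^TL_k).
\]
If all factors have rank $r$ and $U_1^TL_0$ is singular, then every $U_1^TL_k$ is singular. For each $k$, choose a unit vector $u\in\Ran(U_1)$ with $u^TL_k=0$. Then $\|u^T(A_r-L_kR_k^T)\|_2=\|u^TA\|_2\ge\sigma_r$. \qed

\section{Proof of Theorem \ref{thm3}}\label{C}

By \eqref{eq:ls} and \eqref{eq:ne},
\[
L_k^TL_{k+1}R_k^TR_k=L_k^TAR_k=L_k^TL_kR_k^TR_k .
\]
Since $R_k$ has rank $r$, it follows that $L_k^TL_{k+1}=L_k^TL_k$. Substituting \eqref{eq:graph} and cancelling $F_k^T$ yields
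\begin{equation}\label{eq:F}
(I+T_k^TT_{k+1})F_{k+1}=(I+T_k^TT_k)F_k .
\end{equation}

If $T_1=0$, then for all $k\ge1$ we have $T_k=0$, $L_k=U_1F_1$, $R_k=R_1$ and $L_kR_k^T=A_r$. This is the first alternative.

Otherwise, note that $(T_k)_{ij}=(\Lambda_{ii}/\sigma_j^2)^k(T_0)_{ij}$. Let $\mu$ be the largest of the numbers $\Lambda_{ii}/\sigma_j^2$ for which $(T_0)_{ij}\ne0$. Then $0<\mu\le\rho$, and $\mu^{-k}T_k$ converges to some $T\ne0$.

By \eqref{eq:F}, both $F_{k+1}F_k^{-1}$ and its inverse equal $I+O(\mu^{2k})$. Since $\prod_k(1+C\mu^{2k})$ is finite for every $C>0$, the sequences $F_k$ and $F_k^{-1}$ are bounded. Hence $F_{k+1}-F_k=O(\mu^{2k})$, and so $F_k=F+O(\mu^{2k})$ with $F$ nonsingular. Therefore
\[
L_k\to L_*=U_1F,\qquad R_k=A^TL_k(L_k^TL_k)^{-1}\to R_*=A^TU_1F^{-T},
\]
and both limits have rank $r$.

Finally, \eqref{eq:graph} and the resulting formula $P_k=(U_1+U_2T_k)(I+T_k^TT_k)^{-1}(U_1+U_2T_k)^T$ give
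\begin{gather*}
\mu^{-k}U_2^TL_k\to TF,\qquad \mu^{-k}(L_k-L_*)\to U_2TF,\\
\mu^{-k}(L_kR_k^T-A_r)\to(U_2TU_1^T+U_1T^TU_2^T)A .
\end{gather*}
The first two limits are nonzero because $F$ is nonsingular. Multiplying the third on the left by $U_2^T$ gives $TU_1^TA$, which is nonzero because $U_1^TA$ has full row rank. In each case $\mu^{-k}Y_k$ has a nonzero limit, so $\|Y_{k+1}\|/\|Y_k\|\to\mu$ in every norm. \qed

\end{document}
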